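# The Asymptotics of Posterior Dependence for Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A parameter $X$ with finitely many values is observed through $n$ conditionally i.i.d. samples $Y^n$, with no restriction on the sample space or on the supports. We ask how fast two functions $A$ and $B$ of the parameter become independent under the posterior. We find the exact exponent of $I(A;B\mid Y^n)$, and that of the least error probability with which $(A,B)$ can be replaced by a conditionally independent pair. Both are minima of single-letter quantities of Chernoff type, in which competing parameter values enter with negative powers. The two exponents agree when $(A,B)$ determines $X$. In general they differ by a factor of at most two, and this factor occurs. We also find the exponent at which the posterior of $X$ approaches an arbitrary log-linear family. As an application, take four or more equiprobable, equally spaced, Gray-labeled signals in Gaussian noise. The information lost by treating their bits separately decays with eight times the exponent of the posterior entropy.**

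***Index Terms*—Bayesian parameter estimation, posterior mutual information, Chernoff information, Fano's inequality, log-linear family, Gray labeling.**

## I. Introduction

Let the parameter $X$ have prior $p$ on a finite set $\mathcal X$. Given $X=x$, the samples $Y^n=(Y_1,\dots,Y_n)$ are i.i.d. with density $w_x$ relative to a measure $\nu$ on an arbitrary measurable space. The posterior distribution is denoted by $\pi_n$. Logarithms are natural, and $a_n\doteq e^{-nE}$ means that $-\frac1n\log a_n\to E\in[0,\infty]$.

Building on work of Rényi and of Hellman and Raviv [2], Kanaya and Han [1] proved that, for a positive prior, the posterior entropy and the error probability of the maximum *a posteriori* (MAP) estimator satisfy

$$H(X\mid Y^n)\doteq P_e(X\mid Y^n)\doteq e^{-nD},\qquad D=\min_{x\ne x'}C(x,x'),\tag{1}$$

where

$$C(x,x')=-\log\inf_{0<\lambda<1}\int w_x^\lambda w_{x'}^{1-\lambda}\,d\nu$$

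is the Chernoff information. Later work has treated Rényi-type information measures [3], [4] and general measures of leakage [5]. For decision problems with more general losses, Park and Lee [6] express the regret exponent through multivariate Chernoff informations.

These results measure the uncertainty left in the posterior. Our question concerns the dependence left in it. If $A$ and $B$ are functions of $X$, what is the exponent of

$$I(A;B\mid Y^n)=H(A\mid Y^n)+H(B\mid Y^n)-H(A,B\mid Y^n)\,?\tag{2}$$

This quantity is the price, in logarithmic loss, of reporting the two marginal posteriors in place of the joint one. The exponents of the three entropies do not determine its exponent, since their leading terms may cancel.

Such cancellation occurs in bit-interleaved coded modulation. For Gray-labeled signals on the real line in Gaussian noise, the expansions of Alvarado, Brännström, Agrell, and Koch [7] show that the loss from treating the bits separately is of smaller order than the posterior entropy. They do not give its exponent.

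For equally spaced signals, (1) suggests two guesses. The least Chernoff information between signals that differ in two or more bits is $4D$. The probability that the MAP estimator gets two or more bits wrong has exponent $9D$. We shall see that the answer is $8D$.

The quantity that replaces the Chernoff information is

$$C_1(x,x')=-\log\inf_{\mu}\int_{\{w_xw_{x'}>0\}}\frac{w_x\,w_{x'}}{\prod_{z\in\mathcal X}w_z^{\mu_z}}\,d\nu,\tag{3}$$

where $\mu$ ranges over the distributions on $\mathcal X$. Restricting $\mu$ to $\{x,x'\}$ gives back $C(x,x')$. We call (3) the *screened Chernoff information*, because a third value lying between $x$ and $x'$ can take posterior mass from both.

When $X=(A,B)$, the exponent of (2) is the minimum of (3) over the pairs that differ in both components, omitting pairs that cancel exactly. Theorem 2 gives the answer for arbitrary functions $A$ and $B$, where partial cancellation calls for a second formula. It contains (1) as the case $A=B=X$. Theorem 3 replaces independence by any log-linear family on $\mathcal X$. To our knowledge, these exponents have not been determined before.

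The proofs follow the plan of [1], which combines an elementary lower bound with an inequality of Fano type. Here both must be established for dependence, and we must also control cancellation inside the integrals.

## II. Preliminaries

We take $\nu$ to be the law of $Y_1$, so that the densities are bounded, and we set $w_x\equiv0$ if $p_x=0$. All our formulas are homogeneous of degree one in the densities, so any other dominating measure gives the same exponents. Write $g^{\otimes n}(y^n)=\prod_tg(y_t)$. Then

$$\pi_n(x)=p_xw_x^{\otimes n}/u_n,\qquad u_n=\sum_zp_zw_z^{\otimes n}.$$

Integrals are with respect to powers of $\nu$, and $0/0=0$.

For distributions on a finite set, $\mathrm{KL}$ denotes relative entropy, $\mathrm{TV}(\pi,q)=\frac12\|\pi-q\|_1$, and $h^2(\pi,q)=\sum(\sqrt\pi-\sqrt q)^2$. We use the standard inequalities

$$\mathrm{KL}\ge h^2,\qquad \mathrm{TV}\ge h^2/2,\qquad s\log\frac st-s+t\le\frac{(s-t)^2}{t}.\tag{4}$$

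For measurable functions $g_1,\dots,g_r:\Omega\to(0,\infty]$, at least one of them integrable, define

$$\Gamma_\Omega(g_1,\dots,g_r)=-\log\inf_\mu\int_\Omega\prod_jg_j^{\mu_j},$$

where $\mu$ is a probability vector and $\infty^0=1$. For probability densities, the following lemma is the known multivariate form of Chernoff's theorem [8], [9]. We include a proof because our functions may be infinite or nonintegrable.

*Lemma 1:* With $\Gamma=\Gamma_\Omega(g_1,\dots,g_r)$,

$$\int_{\Omega^n}\min_jg_j^{\otimes n}\le e^{-n\Gamma},\qquad\lim_{n\to\infty}-\frac1n\log\int_{\Omega^n}\min_jg_j^{\otimes n}=\Gamma.$$

Moreover, $\Gamma<\infty$ if $\nu(\Omega)>0$.

*Proof:* The inequality holds because a minimum is at most any weighted geometric mean. For the limit, assume $\nu(\Omega)>0$ and put

$$\Omega_k=\{\min_jg_j\ge1/k\},\qquad g_{jk}=\min(g_j,k),\qquad f_k(\mu)=\int_{\Omega_k}\prod_jg_{jk}^{\mu_j}.$$

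The $f_k$ are continuous and increase to $f(\mu)=\int_\Omega\prod_jg_j^{\mu_j}$. Let $m=\lim_k\min f_k$. The sets $\{f_k\le m\}$ are nonempty, compact, and decreasing, so they share a point. Hence $m=\inf f=e^{-\Gamma}$. This is positive, because $\min f_k>0$ once $\nu(\Omega_k)>0$.

Fix such a $k$, let $\mu^*$ minimize $f_k$, and let $Q$ have density $\prod_jg_{jk}^{\mu_j^*}/f_k(\mu^*)$ on $\Omega_k$. By the first-order condition at $\mu^*$, each bounded function

$$\xi_j=\log g_{jk}-\sum_i\mu_i^*\log g_{ik}$$

has nonnegative mean under $Q$. Therefore

$$\mathbb E_Q\min_j\sum_t\xi_j(Y_t)\ge-\sum_j\sqrt{n\operatorname{Var}_Q\xi_j}.$$

Jensen's inequality now gives

$$\int_{\Omega^n}\min_jg_j^{\otimes n}\ge f_k(\mu^*)^n\,\mathbb E_Q\exp\Big(\min_j\sum_t\xi_j(Y_t)\Big)\ge f_k(\mu^*)^ne^{-O(\sqrt n)}.$$

Let $n\to\infty$ and then $k\to\infty$. ∎

We next compare mutual information with the $2\times2$ minors of a distribution $\pi$ on a finite set $\mathcal A\times\mathcal B$. A *rectangle* is a set $R=\{a,a'\}\times\{b,b'\}$ with $a\ne a'$ and $b\ne b'$. Put

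$$\Delta_R=\pi_{ab}\pi_{a'b'}-\pi_{ab'}\pi_{a'b},\qquad\Sigma_R=\pi_{ab}\pi_{a'b'}+\pi_{ab'}\pi_{a'b},$$

$$\tau_1=\sum_R|\Delta_R|,\qquad\tau_2=\sum_R\Delta_R^2/\Sigma_R.$$

Let $I(\pi)$ be the mutual information of $\pi$, and let $v(\pi)$ be its total variation distance from the set of product distributions.

*Lemma 2:* For every $t\ge0$,

$$\tfrac12\tau_1\le v(\pi)\le2\tau_1,\qquad\tfrac14\tau_2\le I(\pi)\le(36+16t)\tau_2+|\mathcal A||\mathcal B|e^{-t}.$$

*Proof:* Let $P=\pi\otimes\pi$, and let $P'$ be its image under the exchange of the two $\mathcal B$-coordinates. Each rectangle corresponds to four ordered quadruples, so

$$\|P-P'\|_1=4\tau_1,\qquad2\tau_2\le h^2(P,P')\le4\tau_2.$$

The first pair of coordinates has law $\pi$ under $P$. Under $P'$ its law is the product $\bar\pi$ of the marginals of $\pi$. Data processing gives $v(\pi)\le2\tau_1$ and $h^2(\pi,\bar\pi)\le4\tau_2$.

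If $q$ is a product distribution, then $q\otimes q$ is invariant under the exchange. The triangle inequality and subadditivity over products give

$$\|P-P'\|_1\le4\|\pi-q\|_1,\qquad h^2(P,P')\le8h^2(\pi,q).$$

With (4), these prove both lower bounds.

Finally, $I(\pi)$ is the sum over all cells of $\pi\log(\pi/\bar\pi)-\pi+\bar\pi$. In a cell with $\pi\le4\bar\pi$, this term is at most $9(\sqrt\pi-\sqrt{\bar\pi})^2$ by (4). In any other cell, since $\bar\pi\ge\pi^2$, it is at most

$$\pi\log(1/\pi)\le t\pi+e^{-t}\le4t(\sqrt\pi-\sqrt{\bar\pi})^2+e^{-t}.$$

Summing over the cells completes the proof. ∎

The last inequality of Lemma 2 plays the role of Fano's inequality. Bounding relative entropy by Hellinger distance at logarithmic cost is a familiar device; see [10].

The next lemma shows that distinct product functions cannot cancel on the exponential scale. It rests on the standard fact that high tensor powers of pairwise nonproportional vectors are linearly independent.

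*Lemma 3:* Let $F_1,\dots,F_r$ be bounded nonnegative functions, none a.e. zero and no two a.e. equal, and let $\lambda_1,\dots,\lambda_r$ be nonzero reals. Let $\mathcal G$ be a finite family of bounded nonnegative functions such that, for each $i$, some member of $\mathcal G$ is positive on $\{F_i>0\}$. Fix $j\in\{1,2\}$ and put

$$G_n=\max_{G\in\mathcal G}G^{\otimes n},\qquad K_n=\sum_i\int\frac{(F_i^{\otimes n})^j}{G_n}.$$

There are constants $\kappa,\kappa'>0$ such that, for all large $n$,

$$\kappa K_{n-r}\le\int\frac{|\sum_i\lambda_iF_i^{\otimes n}|^j}{G_n}\le\kappa'K_n.$$

*Proof:* The upper bound follows from the triangle inequality.

For the lower bound, group the $F_i$ into classes of proportional functions, and let $\mathcal I$ index the largest member of each class. Then

$$\sum_i\lambda_iF_i^{\otimes n}=\sum_{i\in\mathcal I}\lambda_i(n)F_i^{\otimes n},\qquad\lambda_i(n)\to\lambda_i\ne0.$$

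For $i,l\in\mathcal I$, choose a bounded $\phi_{il}$ with $\int\phi_{il}F_i=1$ and, if $l\ne i$, with $\int\phi_{il}F_l=0$. Take the tensor product of the $\phi_{il}$ over $l$, repeating $\phi_{ii}$ to make $r$ factors. It integrates to one against $F_i^{\otimes r}$ and to zero against every other $F_l^{\otimes r}$, $l\in\mathcal I$. These tensor powers are therefore linearly independent. By equivalence of norms in finite dimension, some $\kappa_0>0$ satisfies

$$\int\Big|\sum_{i\in\mathcal I}a_iF_i^{\otimes r}\Big|^j\ge\kappa_0\sum_{i\in\mathcal I}|a_i|^j\qquad\text{for all real }a_i.\tag{5}$$

Boundedness gives $G_n(y^n)\le\text{const}\cdot G_{n-r}(y^{n-r})$. Apply (5) to the last $r$ variables with $a_i=\lambda_i(n)F_i^{\otimes(n-r)}(y^{n-r})$, and then integrate over the remaining variables. This gives the lower bound with the sum in $K_{n-r}$ restricted to $\mathcal I$. Each omitted term is at most the retained term of its class. ∎

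We now turn to log-linear families. Let $L$ be a proper subspace of $\mathbb R^{\mathcal X}$ containing the constants. Let $\mathcal M$ be the closure of the set of positive distributions $q$ with $\log q\in L$.

A *circuit* is a nonzero vector $c\in L^\perp$ whose support is minimal under inclusion. Write $S^+=\{c>0\}$ and $S^-=\{c<0\}$. We scale $c$ so that $|c_x|$ sums to one on each of these sets. There are then finitely many circuits, and $-c$ is a circuit whenever $c$ is. Let $\gamma$ be the least nonzero $|c_x|$ over all circuits. For $u\ge0$ put

$$u^{c^\pm}=\prod_{x\in S^\pm}u_x^{|c_x|}.$$

Every $q\in\mathcal M$ satisfies $q^{c^+}=q^{c^-}$. Rauh, Kahle, and Ay [11] showed that these equations characterize $\mathcal M$. We need a quantitative version, for which we use the following form of [12, Theorem 22.6].

*Theorem 1 (Rockafellar):* Let $0<l_x\le k_x<\infty$ for all $x$. There is a $\theta\in L$ with $l_x\le e^{\theta_x}\le k_x$ for all $x$ if and only if $l^{c^+}\le k^{c^-}$ for every circuit $c$.

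For $u^{c^+}>0$ and nonempty $J\subseteq S^-$, let $\sigma_J=\sum_{x\in J}|c_x|$ and define

$$m_J(u)=\Bigg(\frac{u^{c^+}}{\prod_{x\in S^-\setminus J}u_x^{|c_x|}}\Bigg)^{1/\sigma_J}\in(0,\infty],\qquad\Psi_c(u)=\min\Big\{\min_{x\in S^+}u_x,\ \min_Jm_J(u)\Big\}.$$

Set $\Psi_c(u)=0$ if $u^{c^+}=0$. The number $m_J(u)$ is the common value that the coordinates in $J$ would need in order to satisfy the circuit equation. As a minimum of monomials of degree one, $\Psi_c$ is homogeneous, and for coordinatewise products

$$\Psi_c(uu')\ge\Psi_c(u)\Psi_c(u').\tag{6}$$

*Lemma 4:* Let $\pi$ be a distribution and let $0\le\epsilon\le1$. Suppose $\Psi_c(\pi)\le\epsilon$ for every circuit with $\pi^{c^+}>\pi^{c^-}$. Then

$$\min_{q\in\mathcal M}\mathrm{TV}(\pi,q)\le|\mathcal X|\epsilon,\qquad\min_{q\in\mathcal M}\mathrm{KL}(\pi\|q)\le\frac{2|\mathcal X|}{\gamma}\,\epsilon\log\frac e\epsilon.$$

*Proof:* The case $\epsilon=0$ follows by taking a limit, so let $\epsilon>0$. Put $l_x=\max(\pi_x-\epsilon,\epsilon^{1/\gamma})$ and $k_x=\pi_x+\epsilon$. We check the condition of Theorem 1 for each circuit.

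If $l_x=\epsilon^{1/\gamma}$ for some $x\in S^+$, then $l^{c^+}\le\epsilon\le k^{c^-}$. Otherwise $\pi_x>\epsilon$ and $l_x\le\pi_x$ on $S^+$, and it suffices to show that $\pi^{c^+}\le k^{c^-}$. This is clear if $\pi^{c^+}\le\pi^{c^-}$. If not, the hypothesis forces $m_J(\pi)\le\epsilon$ for some $J$, and so

$$\pi^{c^+}\le\epsilon^{\sigma_J}\prod_{x\in S^-\setminus J}\pi_x^{|c_x|}\le k^{c^-}.$$

Theorem 1 thus supplies $\tilde q$ with $\log\tilde q\in L$, $|\tilde q_x-\pi_x|\le\epsilon$, and $\tilde q_x\ge\epsilon^{1/\gamma}$. Its normalization $q$ lies in $\mathcal M$ and satisfies $\|q-\tilde q\|_1\le|\mathcal X|\epsilon$. This proves the first bound.

For the second, the inequality $\log s\le s-1$ gives

$$\mathrm{KL}(\pi\|q)\le\sum_x\Big(\pi_x\log\frac{\pi_x}{\tilde q_x}-\pi_x+\tilde q_x\Big).$$

A term with $\pi_x\ge2\epsilon$ is at most $\epsilon$ by (4). Any other term is at most $(2\epsilon/\gamma)\log(1/\epsilon)+\epsilon$. ∎

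In the other direction, $\Psi_c$ bounds the distance from below when the circuit equation fails by a fixed factor. For a given circuit and $u^{c^+}>0$, write $\rho(u)=u^{c^-}/u^{c^+}$.

*Lemma 5:* For every $\eta>0$ there is a $\kappa>0$, depending only on $\eta$ and $\gamma$, such that

$$h^2(\pi,q)\ge\kappa\,\Psi_c(\pi)$$

whenever $q\in\mathcal M$, $\pi^{c^+}>0$, and $\rho(\pi)\notin(e^{-\eta},e^\eta)$.

*Proof:* Suppose first that $\rho(\pi)\ge e^\eta$. Then $\pi$ is positive on $S=S^+\cup S^-$, and

$$m_J(\pi)=\rho(\pi)^{-1/\sigma_J}\prod_{x\in J}\pi_x^{|c_x|/\sigma_J}.\tag{7}$$

Taking singletons $J$ shows that $\Psi_c(\pi)\le\min_S\pi$. The same identity for $-c$ shows that $\Psi_{-c}(\pi)\ge\min_S\pi$. Replacing $c$ by $-c$, we may therefore assume $\rho(\pi)\le e^{-\eta}$.

Put $\psi=\Psi_c(\pi)>0$ and $\hat\pi_x=\max(\pi_x,\psi)$. Then $\hat\pi^{c^-}\le\pi^{c^+}$. Indeed, with $J=\{x\in S^-:\pi_x<\psi\}$, this says $\rho(\pi)\le1$ if $J$ is empty, and $\psi\le m_J(\pi)$ otherwise.

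Suppose that $h^2(\pi,q)\le t^4\psi$, where $0<t<1$. Then $|\sqrt{q_x}-\sqrt{\pi_x}|\le t^2\sqrt\psi$ for all $x$. Since $\pi_x\ge\psi$ on $S^+$,

$$q^{c^+}\ge(1-t^2)^2\pi^{c^+}.$$

If $\pi_x\ge t^2\psi$ throughout $S^-$, then

$$q^{c^-}\le(1+t)^2e^{-\eta}\pi^{c^+}.$$

Otherwise $q_x\le4t^2\hat\pi_x$ for some $x\in S^-$, while $q_x\le4\hat\pi_x$ for all $x$. Hence

$$q^{c^-}\le4t^{2\gamma}\pi^{c^+}.$$

For $t$ small enough in terms of $\eta$ and $\gamma$, both alternatives contradict $q^{c^+}=q^{c^-}$. Take $\kappa=t^4$. ∎

## III. Theorems and Proofs

Let $A$ and $B$ be any functions of $X$, and let $\pi_n^{AB}$ be their joint posterior. Define the *decoupling error probability*

$$P_d(A;B\mid Y^n)=\mathbb E\,v(\pi_n^{AB}).$$

By maximal coupling, this is the least probability that $(\hat A,\hat B)\ne(A,B)$ over all pairs $(\hat A,\hat B)$, jointly distributed with $(A,B,Y^n)$, that are conditionally independent given $Y^n$.

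Call a pair $\{x,x'\}$ *crossing* if $A(x)\ne A(x')$, $B(x)\ne B(x')$, and $w_xw_{x'}$ is not a.e. zero. Such a pair lies on one of the two diagonals of a unique rectangle $R$. Consider all crossing pairs $\{s,s'\}$ of $R$ with $w_sw_{s'}=w_xw_{x'}$ a.e. We call $\{x,x'\}$ *cancelled* if their weights $p_sp_{s'}$ have the same sum on the two diagonals.

With $\Omega=\{w_xw_{x'}>0\}$, put

$$C_1(x,x')=\Gamma_\Omega\Big(\frac{w_xw_{x'}}{w_z}:\ z\in\mathcal X\Big),$$

$$C_2(x,x')=\Gamma_\Omega\Big(\frac{(w_xw_{x'})^2}{w_zw_sw_{s'}}:\ z\in\mathcal X,\ \{s,s'\}\text{ a crossing pair of }R\Big).$$

The first of these is (3). Both families contain $w_x$, so both quantities are nonnegative, and both are finite by Lemma 1. For $j=1,2$, let $E_j$ be the minimum of $C_j(x,x')$ over the crossing pairs that are not cancelled, with $E_j=\infty$ if there are none.

*Theorem 2:* For any functions $A$ and $B$ of the finite parameter $X$,

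$$P_d(A;B\mid Y^n)\doteq e^{-nE_1},\qquad I(A;B\mid Y^n)\doteq e^{-nE_2},\tag{8}$$

and

$$E_1\le E_2\le2E_1.\tag{9}$$

If every crossing pair is cancelled, both quantities in (8) vanish for all $n\ge1$. If $(A,B)$ determines $X$, or if no crossing pair is cancelled, then $E_1=E_2$.

*Proof of (8):* Fix a rectangle $R$. For the distribution $\pi_n^{AB}$ we have, almost surely, $\Delta_R=N_n/u_n^2$ and $\Sigma_R=T_n/u_n^2$, where

$$N_n=\sum\pm\,p_sp_{s'}(w_sw_{s'})^{\otimes n},\qquad T_n=\sum p_sp_{s'}(w_sw_{s'})^{\otimes n}.$$

Both sums run over the crossing pairs of $R$, and the sign records the diagonal. Since $Y^n$ has density $u_n$, the contribution of $R$ to $\mathbb E\tau_j$ is

$$\int\frac{|N_n|^j}{u_nT_n^{\,j-1}}.\tag{10}$$

Collecting equal functions gives $N_n=\sum_i\lambda_iF_i^{\otimes n}$. Here the $F_i$ are the distinct products $w_xw_{x'}$ of the uncancelled pairs of $R$, and every $\lambda_i$ is nonzero. If there are no such pairs, (10) vanishes.

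Otherwise, let $\mathcal G$ consist of the functions $w_z$ when $j=1$, and of the functions $w_zw_sw_{s'}$ when $j=2$. The denominator in (10) lies between two positive constant multiples of $G_n$, so Lemma 3 applies. For $F_i=w_xw_{x'}$, Lemma 1 gives

$$\int\frac{(F_i^{\otimes n})^j}{G_n}=\int_{\{F_i>0\}^n}\min_{G\in\mathcal G}\big(F_i^j/G\big)^{\otimes n}\doteq e^{-nC_j(x,x')}.\tag{11}$$

Summing over pairs and rectangles, we obtain $\mathbb E\tau_j\doteq e^{-nE_j}$. Now take expectations in Lemma 2 with $t=n^2$ to get (8). If every crossing pair is cancelled, then $\tau_1=0$ almost surely, and the posterior of $(A,B)$ is a product distribution. ∎

*Proof of (9) and of the equality cases:* Since $|\Delta_R|\le\Sigma_R\le1$,

$$(\mathbb E|\Delta_R|)^2\le\mathbb E[\Delta_R^2/\Sigma_R]\le\mathbb E|\Delta_R|.$$

This proves (9).

If $(A,B)$ determines $X$, each diagonal carries at most one crossing pair. So, under either hypothesis for equality, the crossing pairs of each rectangle are all cancelled or all uncancelled. In the latter case $T_n\le\text{const}\cdot\max_iF_i^{\otimes n}$, and therefore

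$$\sum_i\frac{(F_i^{\otimes n})^2}{T_n}\ge\text{const}\cdot\sum_iF_i^{\otimes n}.$$

Divide by $u_n$, integrate, and use (11). This gives $E_2\le E_1$. ∎

When no pair is cancelled, the common exponent has another interpretation. Draw an estimate $(\tilde A,\tilde B)$ at random from the posterior. The probability that both components are wrong is $2\sum\mathbb E[\pi_n(x)\pi_n(x')]$, summed over the crossing pairs. By (11),

$$I(A;B\mid Y^n)\doteq\Pr\{\tilde A\ne A,\ \tilde B\ne B\}\doteq e^{-nE_1}.$$

Screening can at most double the Chernoff information. With the Bhattacharyya distance $\beta(x,x')=-\log\int\sqrt{w_xw_{x'}}$,

$$C(x,x')\le C_1(x,x')\le2\beta(x,x')\le2C(x,x').\tag{12}$$

The outer inequalities follow from the definitions. For the middle one, put $\bar w=\prod_zw_z^{\mu_z}$. Hölder's inequality gives $\int\bar w\le1$, and the Cauchy–Schwarz inequality then gives $e^{-2\beta}\le\int_\Omega w_xw_{x'}/\bar w$. If some $w_z$ is proportional to $\sqrt{w_xw_{x'}}$, then concentrating $\mu$ at $z$ shows that $C_1=2\beta$.

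For $A=B=X$ and a positive prior, no pair is cancelled, and (12) gives $E_1\ge D$. Also,

$$2\tau_1=1-\sum_z\pi_n(z)^2\ge\min\{\pi_n(x),\pi_n(x')\}\qquad(x\ne x'),$$

so Lemma 1 gives $E_1\le D$. Thus Theorem 2 recovers the exponent of the posterior entropy in (1).

If $Z$ is a third function of $X$, we can apply the theorem conditionally on each value of $Z$ of positive probability. The least of the resulting exponents is that of $I(A;B\mid Z,Y^n)$.

We can now settle the example in the Introduction.

*Corollary 1:* Let $X$ be uniform on $\{0,\dots,2^m-1\}$ with $m\ge2$, and let the samples be $N(Xd,1)$ with $d>0$, so that $D=d^2/8$. Let $(B_1,\dots,B_m)$ be any one-to-one binary labeling in which consecutive values differ in exactly one bit. Then

$$I(X;Y^n)-\sum_{i=1}^mI(B_i;Y^n)\doteq e^{-8nD}.$$

*Proof:* The bits are independent under the prior, so the left side equals $\sum_iH(B_i\mid Y^n)-H(X\mid Y^n)$. Let $B_{-i}$ denote the bits other than $B_i$. By the chain rule, this quantity lies between the maximum and the sum of the terms $I(B_i;B_{-i}\mid Y^n)$. Each pair $(B_i,B_{-i})$ determines $X$, so each term has exponent $E_1$ in Theorem 2.

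A crossing pair differs in at least two bits, and so $|x-x'|\ge2$. If $|x-x'|\ge3$, then $C_1\ge C\ge9D$.

Now consider a pair $\{x-1,x+1\}$. Its labels differ in exactly two bits; let $i$ be one of them. Since $w_{x-1}w_{x+1}=e^{-d^2}w_x^2$, the equality case of (12) gives $C_1=d^2=8D$. The other diagonal of its rectangle is $\{x,z\}$ for some $z\ne x$. As $w_xw_z$ is not proportional to $w_x^2$, the pair is not cancelled. ∎

In this model the MAP estimator gets two or more bits wrong only if the sample mean is off by at least $3d/2$. A deviation slightly larger than this, toward the middle of the signal set, suffices. That error event therefore has exponent $9D$, so it cannot take the place of $P_d$ in Theorem 2.

*Example 1:* The factor two in (9) is attained. Let $X=(Z,A,B)$, where $Z$ is uniform on $\{-1,0,1\}$ and the samples have density $\varphi_Z$, that of $N(Z,1)$. Given $Z$, let $A$ and $B$ be independent fair bits, except that $A=0$ when $Z=-1$ and $B=1$ when $Z=1$.

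The only minor is

$$\tfrac14\Pr\{Z=-1\mid Y^n\}\Pr\{Z=1\mid Y^n\}.$$

The only uncancelled pair thus has product $\varphi_{-1}\varphi_1=e^{-1}\varphi_0^2$, and $E_1=1$. The rectangle also has cancelled pairs with product $\varphi_0^2$. Hence

$$E_2\ge-\log\int\frac{(\varphi_{-1}\varphi_1)^2}{\varphi_0^3}=2,$$

and (9) gives $E_2=2E_1$.

We turn to a general log-linear family $\mathcal M$. Write $w=(w_x)_{x\in\mathcal X}$. For a circuit $c$, let $\Omega_c=\{w^{c^+}>0\}$ and define

$$C(c)=\Gamma_{\Omega_c}\big(w_x,\ x\in S^+;\ \ m_J(w),\ \emptyset\ne J\subseteq S^-\big).$$

Call $c$ *inert* if $p^{c^+}=p^{c^-}$ and $w^{c^+}=w^{c^-}$ a.e. on $\Omega_c$. Let $E_{\mathcal M}$ be the minimum of $C(c)$ over the circuits that are not inert, with $E_{\mathcal M}=\infty$ if there are none. The next theorem replaces the worst pair in (1) by the worst circuit.

*Theorem 3:* For every log-linear family $\mathcal M$ on the finite set $\mathcal X$,

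$$\mathbb E\min_{q\in\mathcal M}\mathrm{KL}(\pi_n\|q)\doteq\mathbb E\min_{q\in\mathcal M}\mathrm{TV}(\pi_n,q)\doteq e^{-nE_{\mathcal M}}.$$

*Proof of the upper bounds:* By homogeneity, $\mathbb E\Psi_c(\pi_n)=\int\Psi_c(pw^{\otimes n})$. Replacing the zero entries of $p$ by one does not change $pw^{\otimes n}$. After this replacement, the prior multiplies each monomial in $\Psi_c$ by a positive constant. Lemma 1 therefore gives

$$\mathbb E\Psi_c(\pi_n)\doteq e^{-nC(c)},\qquad\mathbb E\Psi_c(\pi_n)\le\text{const}\cdot e^{-nC(c)}.\tag{13}$$

For an inert circuit, $\pi_n^{c^+}\le\pi_n^{c^-}$ almost surely: there is equality on $\Omega_c^n$, and the left side vanishes elsewhere. So Lemma 4 applies with $\epsilon$ equal to $\epsilon_n$, the maximum of $\Psi_c(\pi_n)$ over the other circuits (zero if there are none).

By (13), $\mathbb E\epsilon_n\le\text{const}\cdot e^{-nE_{\mathcal M}}$. The function $\epsilon\log(e/\epsilon)$ is concave and increasing on $[0,1]$. Jensen's inequality shows that both expectations in the theorem are $O(ne^{-nE_{\mathcal M}})$, and that both vanish if $E_{\mathcal M}=\infty$. ∎

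*Proof of the lower bounds:* Let $c$ be a circuit that is not inert and has $C(c)=E_{\mathcal M}<\infty$. Then $\nu(\Omega_c)>0$ and $p^{c^+}>0$. On $\Omega_c^n$,

$$\rho(\pi_n)=\rho(p)\prod_{t=1}^n\rho(w(y_t)).$$

Let $U_n$ be the subset of $\Omega_c^n$ on which $\rho(\pi_n)\notin(e^{-\eta},e^\eta)$. By (4) and Lemma 5, it suffices to find an $\eta>0$ such that

$$\mathbb E\big[\Psi_c(\pi_n)\mathbf 1_{U_n}\big]\ge e^{-nC(c)-o(n)}.\tag{14}$$

Suppose first that $\rho(w)$ is a.e. equal to a constant $\rho_1$ on $\Omega_c$. Since $c$ is not inert, $\rho(p)$ and $\rho_1$ are not both one. So $\rho(p)\rho_1^n$ stays away from one for large $n$. For small $\eta$, the set $U_n$ is then almost all of $\Omega_c^n$, and (14) follows from (13).

Otherwise there are $\theta,\eta>0$ for which both

$$\Omega'=\{\rho(w)\le\theta e^{-\eta}\}\qquad\text{and}\qquad\Omega''=\{\rho(w)\ge\theta e^\eta\}$$

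have positive measure in $\Omega_c$. Given $y^{n-1}\in\Omega_c^{n-1}$, take $y_n\in\Omega'$ if $\theta\rho(\pi_{n-1})\le1$, and take $y_n\in\Omega''$ otherwise. In either case $y^n\in U_n$. By (6),

$$\mathbb E\big[\Psi_c(\pi_n)\mathbf 1_{U_n}\big]\ge\min\Big\{\int_{\Omega'}\Psi_c(w),\ \int_{\Omega''}\Psi_c(w)\Big\}\,\mathbb E\Psi_c(\pi_{n-1}).$$

Both integrals are positive, so (13) again gives (14). ∎

*Example 2:* Let $X\in\{0,1\}^3$, and let the samples be Gaussian vectors with mean $dX$, $d>0$, and identity covariance. Then $D=d^2/8$. Let $L$ be spanned by the functions of two coordinates, so that $\mathcal M$ is the family with no three-way interaction. Its only circuits are $c_x=\pm\frac14(-1)^{x_1+x_2+x_3}$.

For a positive prior outside $\mathcal M$, neither circuit is inert. Here $w^{c^+}=w^{c^-}$, so by (7) each $m_J(w)$ is a geometric mean of the $w_x$ with $x\in J$. Thus

$$E_{\mathcal M}=-\log\inf_\mu\int\prod_xw_x^{\mu_x}=\frac{d^2}{2}\max_\mu\sum_{i=1}^3\operatorname{Var}_\mu(x_i)=3D.$$

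## IV. Conclusions

For a finite parameter and i.i.d. samples, every posterior conditional mutual information among functions of the parameter has an exponent. It is the minimum of finitely many single-letter convex optimization problems. The sample space and the supports are arbitrary, and the distributions $w_x$ need not be distinct. Unlike the exponent of the posterior entropy, this exponent is not in general a pairwise Chernoff information. It also depends on the prior, though only through its support and through exact cancellations.

Our results concern exponents and do not identify the subexponential factors. Theorem 3 treats the posterior of the whole parameter, and we have allowed nuisance components only in Theorem 2. Example 1 shows that such components can separate the exponents of relative entropy and total variation, so an extension of Theorem 3 to marginal posteriors would need two formulas as well.
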